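# Optimal Estimation and Confidence Tubes for Integral Curves under Every Sampling Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately an integral curve on a compact Riemannian manifold can be recovered when nothing is assumed about the sampling design. The field may vary in time and ranges over any symmetric convex class of uniformly Lipschitz fields. The measurements are arbitrary linear functionals, fixed or chosen sequentially, with Gaussian errors of known covariance. At every interior field and every sample size, the local minimax error for the whole curve has the same order as the minimax error for line integrals along a *known* curve. The constants do not depend on the design. One procedure attains this error at all fields and gives a simultaneous geodesic tube with finite-sample coverage. A refinement makes the radius locally minimax with constant arbitrarily close to one. For the Lipschitz ball and any finite set of locations, the error has order

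$$\min_k\Big\{\int_0^T D_k(x(t))\,dt+\frac1{\sqrt k+k|V(x_0)|}\Big\},$$

where $D_k$ is the distance to the $k$th nearest location. A nearest-neighbor algorithm attains this bound under any independent centered errors of bounded variance.

**Keywords:** Arbitrary design; Integral curve; Local minimax risk; Modulus of continuity; Simultaneous confidence tube.

## 1 Introduction

Velocity fields are seldom measured at independent, evenly spread locations. Ocean drifters leave clustered tracks and empty regions, diffusion images lie on voxel grids, and an anemometer can reach only certain positions. Errors may share a calibration, and the field may change during the survey. In each case one wants a trajectory, together with a statement of how well the available data determine it.

The applications of Chang, Hu and Mostajeran (2026) show the difficulty. These authors construct simultaneous confidence tubes for two designs on a Riemannian manifold, but neither of their data sets follows those designs. Their drifter route is cut off by thresholds on local sample sizes, and they claim coverage in neither application. They name dependent errors, time-varying fields and spatial constraints on sampling as open directions.

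We study the problem without conditions on the design. In the basic case we observe

$$Y_i=V(t_i,X_i)+\varepsilon_i\in T_{X_i}\mathcal M,\qquad i=1,\dots,n,\tag{1.1}$$

at arbitrary times and positions. The target solves $\dot x(t)=V(t,x(t))$ with $x(0)=x_0$. Two questions arise.

- **Q1:** For an arbitrary design, what is the smallest achievable error for the entire curve? Is there a confidence tube of that size when the route is unknown?
- **Q2:** Can this error be read from the sampling locations, and attained without Gaussian errors?

Earlier theory treats particular designs. Koltchinskii, Sakhanenko and Cai (2007) prove a functional central limit theorem for uniform random locations. They list fixed designs, data-driven smoothing, lower bounds and adaptation among the remaining problems. Sakhanenko (2011) obtains minimax rates in that setting. Oh and Sakhanenko (2026) treat several curves jointly and note that even a deterministic grid needs a separate analysis. Chang et al. (2026) obtain the rate $n^{-2/(d+3)}$ for a smooth positive design density, and $N^{-1/2}$ for a two-stage design. These plug-in analyses control the derivative of the fitted field. A general design does not identify that derivative.

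For *linear* functionals, a theory valid for every design is classical. The minimax risk over a convex class is given by a modulus of continuity (Ibragimov and Khas'minskii, 1985; Donoho, 1994). Armstrong and Kolesár (2021) apply it to Lipschitz regression and matching, and Juditsky and Nemirovski (2020) treat many functionals at once. An integral curve is nonlinear in the field, and the observations that matter depend on the unknown route. Mou et al. (2022) give instance-optimal bounds for fixed points of contractions. They require unbiased Lipschitz evaluations of the map, which scattered measurements do not supply.

For Q1, we prove that the nonlinearity costs only a constant factor. The benchmark is the minimax risk for line integrals along a given curve. This risk is Lipschitz in the curve, with a small constant in a suitable norm. A Picard iteration can therefore solve the linear problem along its current iterate and still inherit the risk along the true curve. The same property makes the tube radius estimable. A localization argument gives the matching lower bound, with no logarithmic gap.

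For Q2, we compare the benchmark with a modulus defined by convex programs and bound it by local counts of observations. For Lipschitz fields the bounds match for every design, which gives the formula in the abstract.

Several tools are borrowed. The weighted norm is due to Bielecki (1956). Splitting a Gaussian observation by added noise is known as data fission (Leiner et al., 2025). The median in a normed space goes back to Nemirovski and Yudin (1983). Geometrically growing batches are common in stochastic optimization (Friedlander and Schmidt, 2012).

Section 2 specifies the model. Sections 3 and 4 answer Q1 and Q2, and Section 5 evaluates several designs. Section 6 states the limitations. All proofs are in Appendices A and B.

## 2 Model and geometry

Let $\mathcal M$ be a smooth, closed, connected Riemannian manifold of dimension $d$, with distance $\rho$. Fix an isometric embedding in $\mathbb R^m$ and regard tangent vectors as elements of $\mathbb R^m$. Fix $x_0\in\mathcal M$ and $0<T<\infty$. A field is a continuous map $(t,y)\mapsto V(t,y)\in T_y\mathcal M$. Its integral curve from $x_0$ on $[0,T]$ is $x_V$.

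**Assumption 2.1.** The known class $\mathcal V$ of fields is convex and $\mathcal V=-\mathcal V$. Every $V\in\mathcal V$ satisfies $|V|\le L$ and $|V(t,y)-V(t,y')|\le L|y-y'|$. Some member has $V(0,x_0)\ne0$.

**Assumption 2.2.** There is a finite set $\mathcal S$ of instruments. Instrument $a$ is a known linear map $A_a:\operatorname{span}\mathcal V\to\mathbb R^{n_a}$, bounded on $\mathcal V$. Spending an amount $u>0$ on $a$ returns

$$A_aV+u^{-1/2}\xi,$$

where $\xi$ is a fresh standard Gaussian vector.

A *procedure with budget $N$* makes finitely many measurements and spends at most $N$ in total. Each choice may depend on earlier responses and on auxiliary randomness. It returns a continuous path, and possibly a radius $\widehat R$. Write $d_\infty(y,x)=\sup_{t\le T}\rho(y(t),x(t))$. The tube $\{y:\rho(y,\widehat x(t))\le\widehat R\}$ has *level* $1-\alpha$ if

$$\mathbb P_V\{d_\infty(\widehat x,x_V)\le\widehat R\}\ge1-\alpha\quad\text{for every }V\in\mathcal V.$$

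Assumption 2.1 covers Hölder balls of order at least one and their intersections with linear constraints, such as incompressibility. The curve may be stationary or periodic.

Assumption 2.2 covers active sampling. For example, $\mathcal S$ may be the set of accessible positions and $u$ the averaging time.

It also covers every fixed *archive* with Gaussian errors of known nonsingular covariance $\Sigma$. In (1.1), use tangent frames and take $N=1$ and the single instrument $AV=\Sigma^{-1/2}(V(t_i,X_i))_i$. Given $Y=AV+\xi$, draw an independent Brownian motion $B$. Then

$$uY+B(u)-uB(1),\qquad 0\le u\le1,$$

is a Brownian motion with drift $AV$. Its successive increments supply the measurements of any procedure with budget one. Procedures for an archive are therefore exactly the randomized estimators based on $Y$. Correlated errors, line-of-sight velocities and volume averages are all allowed.

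We extend fields to $\mathbb R^m$ by $V(t,z)=\chi(z)V(t,\pi(z))$. Here $\pi$ is the nearest-point projection on a tubular neighborhood of $\mathcal M$. The smooth cutoff $0\le\chi\le1$ is supported there and equals one on $\mathcal M$. The extension is linear in $V$, bounded by $L$, and Lipschitz with constant $\Lambda=C_{\mathcal M}L$.

For a path $\gamma$ in $\mathbb R^m$, put $\Pi\gamma=\pi\circ\gamma$ if $\gamma$ stays in that neighborhood, and $\Pi\gamma\equiv x_0$ otherwise. After enlarging $C_{\mathcal M}$, every curve $x$ in $\mathcal M$ satisfies

$$d_\infty(\Pi\gamma,x)\le C_{\mathcal M}\|\gamma-x\|_\infty.\tag{2.1}$$

*Notation.* Unless stated otherwise, positive constants $c,C$ depend only on the embedded manifold, $L$ and $T$. They never depend on the design or the budget.

## 3 Arbitrary designs for Q1

Assumptions 2.1 and 2.2 are in force throughout this section.

### 3.1 The oracle risk

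For $\gamma\in C([0,T],\mathbb R^m)$, define

$$I_\gamma W(t)=\int_0^tW(s,\gamma(s))\,ds,\qquad 
\mathfrak R_N(\gamma)=\inf_{\widehat I}\sup_{W\in\mathcal V}\mathbb E_W\|\widehat I-I_\gamma W\|_\infty .$$

The infimum is over procedures with budget $N$. The path $\gamma$ is known and unrelated to $W$, so this is a linear problem. Both the design and the estimator may be tailored to $\gamma$.

Put $q=1/(200m)$, $\kappa=\Lambda/q$ and $\|g\|=\sup_t e^{-\kappa t}|g(t)|$. Since $\int_0^te^{\kappa s}ds\le e^{\kappa t}/\kappa$,

$$\|I_\gamma W-I_{\gamma'}W\|\le q\|\gamma-\gamma'\|,\qquad W\in\mathcal V.\tag{3.1}$$

Let $r_N(\gamma)$ be the oracle risk in this norm, so that $r_N\le\mathfrak R_N\le e^{\kappa T}r_N$. Lemma A.1 shows that $\eta=\inf_{V\in\mathcal V}r_N(x_V)$ is positive.

### 3.2 Curve estimation and simultaneous inference

The target is the fixed point of $\gamma\mapsto x_0+I_\gamma V$. We iterate this map with independent data at each step and give later steps more of the budget. The *median* of an odd number of paths $g_1,\dots,g_k$ is the first $g_i$ that minimizes $\operatorname{med}_l\|g_i-g_l\|$.

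> **Algorithm 1: Curve estimate and tube for an arbitrary design**
>
> Put $\ell=\lceil\log(1/\alpha)\rceil$ and $M=N/(7\ell)$. Choose $J\ge1$ with $4^{-J}LT\le\eta$.
>
> 1. Start from $\gamma_J\equiv x_0$.
> 2. For $j=J,\dots,1$, choose a procedure with budget $4^{-j}M$ for estimating $I_{\gamma_j}W$. Its maximal risk in $\|\cdot\|$ should be at most $r_{4^{-j}M}(\gamma_j)+\eta$. Run it independently $8(\ell+j)+1$ times. Let $\gamma_{j-1}$ be $x_0$ plus the median output.
> 3. Return $\widehat x=\Pi\gamma_0$ and $\widehat R=200\,C_{\mathcal M}e^{\kappa T}r_M(\gamma_0)$.

**Theorem 3.1 (The oracle risk is attainable).** Let $N>0$ and $0<\alpha<1$. Algorithm 1 has budget at most $N$. For every $V\in\mathcal V$, with probability at least $1-\alpha$,

$$d_\infty(\widehat x,x_V)\le\widehat R\le C\sqrt{\log(2/\alpha)}\;\mathfrak R_N(x_V).$$

Moreover,

$$\mathbb E_Vd_\infty(\widehat x,x_V)+\mathbb E_V\widehat R\le C\sqrt{\log(2/\alpha)}\;\mathfrak R_N(x_V).$$

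The tube is narrow when the true route is well observed, however poor the design is elsewhere. Its coverage requires neither undersmoothing nor a minimum sample size.

### 3.3 Optimality

A global worst case would reflect only the least observed route. We therefore use the local neighborhoods

$$\mathcal N_H(V)=\{W\in\mathcal V:\|x_W-x_V\|\le H\,r_N(x_V)\},\qquad H\ge1.$$

We call $V$ *interior* if $V\in(1-\delta)\mathcal V$ for some $0<\delta<1$.

**Theorem 3.2 (The oracle risk is necessary).** Let $V\in(1-\delta)\mathcal V$. For every procedure with budget $N$, there is $W\in\mathcal N_1(V)$ such that

$$\mathbb P_W\{d_\infty(\widehat x,x_W)>c\,\delta\,\mathfrak R_N(x_V)\}>1/4 .$$

Consequently,

$$c\,\delta\,\mathfrak R_N(x_V)\le\inf_{\widehat x}\sup_{W\in\mathcal N_1(V)}\mathbb E_Wd_\infty(\widehat x,x_W)\le C\,\mathfrak R_N(x_V).\tag{3.2}$$

Every tube of level $7/8$ satisfies $\sup_{W\in\mathcal N_1(V)}\mathbb E_W\widehat R\ge c\,\delta\,\mathfrak R_N(x_V)$.

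The constants in Theorem 3.1 are large. They can be moved from the radius to the size of the neighborhood, as in local asymptotic minimax theory. For $\mathcal U\subset\mathcal V$, let $R^*(\mathcal U,\beta)$ be the infimum of the numbers $R$ for which some procedure with budget $N$ has

$$\sup_{W\in\mathcal U}\mathbb P_W\{d_\infty(\widehat x,x_W)>R\}\le\beta .$$

**Theorem 3.3 (Leading constant one).** Let $0<\epsilon<\alpha<1$. There is a tube of level $1-\alpha$ and budget $N$ such that, for every $V\in\mathcal V$, with probability at least $1-\epsilon$,

$$\widehat R\le R^*\big(\mathcal N_H(V),\alpha-\epsilon\big)+\epsilon\,\mathfrak R_N(x_V).$$

Here $H$ depends only on $\epsilon$, $\mathcal M$, $L$ and $T$.

If $\alpha\le1/4$ and $V\in(1-\delta)\mathcal V$, Theorem 3.2 bounds the right side by $(1+C\epsilon/\delta)R^*$. Thus one tube, valid on all of $\mathcal V$, nearly matches every fixed-radius tube of slightly higher level that is built for the neighborhood of a single field.

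Adaptation follows by intersecting confidence sets, as in Goldenshluger and Nemirovski (1997).

**Corollary 3.4.** Fix an archive and classes $\mathcal V^1\supset\dots\supset\mathcal V^K$ satisfying Assumption 2.1. Let $\mathfrak R^i$ be their oracle risks. One estimator satisfies, for every $i$ and $V\in\mathcal V^i$,

$$\mathbb P_V\big\{d_\infty(\widehat x,x_V)\le C\sqrt{\log(2K/\alpha)}\;\mathfrak R^i(x_V)\big\}\ge1-\alpha.$$

## 4 Observational support for Q2

### 4.1 The modulus and linear weights

For a probability vector $p$ on $\mathcal S$, put $Q_p(f)=N\sum_ap_a|A_af|^2$. Define

$$\omega_N(\gamma)=\inf_p\ \sup\{\|I_\gamma f\|_\infty:f\in\mathcal V,\ Q_p(f)\le1\}.$$

For an archive the constraint is $|Af|\le1$, and we drop the subscript $N$.

**Theorem 4.1.** Let $V\in\mathcal V$ and $\omega=\omega_N(x_V)$. Then

$$\omega/4\le\mathfrak R_N(x_V)\le C\omega\sqrt{\log(2LT/\omega)} .$$

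If $V\in(1-\delta)\mathcal V$, every procedure with budget $N$ satisfies

$$\sup_{W\in\mathcal N_1(V)}\sup_t\mathbb E_W\rho(\widehat x(t),x_W(t))\ge c\delta\omega,$$

and every tube of level $7/8$ has $\mathbb E_V\widehat R\ge c\delta\omega$ at $V$ itself.

For archives, convex programs can replace the abstract procedures in Algorithm 1. We allow two error models.

- **(G)** The archive is Gaussian, as in Section 2.
- **(S)** The errors in (1.1) are independent, with $\mathbb Ee^{\langle w,\varepsilon_i\rangle}\le e^{\sigma^2|w|^2/2}$ for a known $\sigma$. The class $\mathcal V$ lies in the centered ball of radius $L'$ of a Hilbert space $\mathcal H$ of fields with $\sup|f|\le\|f\|_{\mathcal H}$. We put $Af=\sigma^{-1}(f(t_i,X_i))_i$.

Case (S) includes autonomous Hölder balls of order $\nu\ge1$ with $\nu>d/2$. They are bounded in a Sobolev space of order greater than $d/2$.

Fix an integer $G\ge2$ and a number $z\ge1$, and put $J=\lceil\log G\rceil$. Split the data into folds $Y^{(j)}=A^{(j)}V+\xi^{(j)}$. In (G), fold $j$ spends $2^{-j}$ and is rescaled so that $A^{(j)}=2^{-j/2}A$. In (S), each observation independently receives label $j\ge1$ with probability $2^{-j}$, and $A^{(j)}$ keeps the observations with that label.

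Start from $\gamma_J\equiv x_0$. At step $j$, estimate each coordinate $F(V)$ of $I_{\gamma_j}V(gT/G)$, for $1\le g\le G$, by $\langle w,Y^{(j)}\rangle$. Here $w$ is the shortest minimizer of

$$\sup_{f\in\mathcal V}\big|F(f)-\langle w,A^{(j)}f\rangle\big|+z|w|.\tag{4.1}$$

Add $x_0$ and interpolate linearly to obtain $\gamma_{j-1}$. Finally, move the grid values of $\gamma_0$ to nearest points of $\mathcal M$ and join them by minimizing geodesics.

**Theorem 4.2.** Suppose that Assumption 2.1 and either (G) or (S) hold. In (S), let $C$ also depend on $L'/\sigma$. For every $V\in\mathcal V$:

1. With $z=1$, we have $\sup_t\mathbb E_V\rho(\widehat x(t),x_V(t))\le C\{\omega(x_V)+1/G\}$.
2. With $z^2=2\log(3mGJ/\alpha)$, the radius (B.3) satisfies, with probability at least $1-\alpha$,
$$d_\infty(\widehat x,x_V)\le\widehat R\le C\{\omega(x_V)\sqrt{\log(G/\alpha)}+1/G\}.$$

Since $G$ is arbitrary, the modulus gives the exact order of the largest pointwise risk at interior fields. This extends Donoho's characterization, up to constants, from linear functionals to solutions of differential equations.

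### 4.2 Hölder fields

From now on, fields are autonomous. Let $\mathcal V_\nu$, $\nu\ge1$, be a centered ball in the Hölder space of order $\nu$, defined through a finite atlas. For integer $\nu$, the derivatives of order $\nu-1$ are Lipschitz. The locations $X_1,\dots,X_n$ are arbitrary, with repetitions allowed. The risk $\mathfrak R$ refers to independent isotropic Gaussian errors of variance $\sigma^2$. Constants may now depend on $\nu$, $\sigma$ and the radius of the ball.

Choose $0<h_*\le1$ so that $|y-y'|\le h_*$ forces $\rho(y,y')$ below half the injectivity radius. For $y\in\mathcal M$ and $h\le h_*$, let $n_{\rm all}(y,h)$ be the number of $i$ with $|X_i-y|\le h$.

Fix $K_0\ge1$, on which constants may also depend. Consider weights on these observations with $\sum|w_i|\le K_0$ that reproduce at $y$ all polynomials of degree less than $\nu$ in normal coordinates. Let $n_{\rm eff}(y,h)$ be the largest value of $1/\sum w_i^2$, or zero if there are no such weights.

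Put $v=|V(x_0)|$. For either count $n_\bullet$ and real $k>0$, let $h_k(y)$ be the smallest $h\in[0,h_*]$ with

$$(v+h)\,h^{\nu-1}n_\bullet(y,h)\ge k.\tag{4.2}$$

Here $0^0=1$, and $h_k(y)=h_*$ if no $h$ qualifies. Define

$$\Psi_\bullet=\inf_{k>0}\Big\{\frac1k+\int_0^Th_k(x_V(t))^\nu\,dt\Big\}.$$

**Theorem 4.3.** For every design and every $V\in\mathcal V_\nu$,

$$c\,\Psi_{\rm all}\le\omega(x_V)\le4\,\mathfrak R(x_V)\le C\,\Psi_{\rm eff}.$$

The bounds match when the two counts are comparable at the relevant radii, as they are for well-conditioned local polynomial fits. Radii defined by local counts are familiar from regression with inhomogeneous data (Gaïffas, 2009). The factor $v+h$ accounts for the time that the curve spends in a ball.

### 4.3 Lipschitz fields and nearest neighbors

For $\nu=1$ the two counts coincide. Let $D_k(y)$ be the Euclidean distance from $y$ to its $k$th nearest location, and put

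$$\Phi(V)=\min_{1\le k\le n}\Big\{\int_0^TD_k(x_V(t))\,dt+\frac1{\sqrt k+k|V(x_0)|}\Big\}.\tag{4.3}$$

Using geodesic distances would change $\Phi$ only by a constant factor.

The next algorithm uses the norm $\|\cdot\|$ with a different constant $\kappa$, specified in Appendix B.4. Put $b=e^{\kappa T}$.

> **Algorithm 2: Nearest-neighbor curve estimate and tube**
>
> 1. Label the observations as in case (S). Put $J=\lceil\log(2n)\rceil$ and $\gamma_J\equiv x_0$.
> 2. Let $D_{j,k}$ be the $k$th neighbor distance within fold $j$. Put $\psi_{j,0}=1$. For $k$ from one to the fold size, put
> $$\psi_{j,k}(\gamma)=\Big\|\int_0^\cdot D_{j,k}(\gamma(s))\,ds\Big\|+\frac b{\sqrt{bk}+k\|\gamma-x_0\|/\kappa}.$$
> 3. For $j=J,\dots,1$, choose $k$ to minimize $\psi_{j,k}(\gamma_j)$. Let $\widehat V(y)$ be the average response at the $k$ locations of fold $j$ nearest to $y$, with $\widehat V=0$ if $k=0$. Set $\gamma_{j-1}(t)=x_0+\int_0^t\widehat V(\gamma_j(s))\,ds$.
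> 4. Return $\widehat x=\Pi\gamma_0$ and the radius (B.6).

**Theorem 4.4.** Let the errors be independent and centered, with $\mathbb E|\varepsilon_i|^2\le d\sigma^2$. For every design, the tube of Algorithm 2 has level $1-\alpha$ over $\mathcal V_1$, and

$$\mathbb E_Vd_\infty(\widehat x,x_V)+\mathbb E_V\widehat R\le C_\alpha\Phi(V)\qquad\text{for every }V\in\mathcal V_1.$$

Conversely, $\Phi(V)\le C\omega(x_V)$. Hence, for Gaussian errors and $V\in(1-\delta)\mathcal V_1$, the local minimax risk lies between $c\delta\Phi(V)$ and $C\Phi(V)$. In that case every tube of level $7/8$ has $\mathbb E_V\widehat R\ge c\delta\Phi(V)$.

A single number of neighbors is thus optimal along the whole route, however uneven the design. For a moving curve, the term $1/k$ replaces the $1/\sqrt k$ of pointwise regression.

## 5 Examples

**Regular designs.** Suppose that both counts have order $nh^d$ for $(C\log n/n)^{1/d}\le h\le h_*$. This is the usual behavior of grids and of samples from a density bounded above and below. Balancing (4.2) with $k=h^{-\nu}$ gives

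$$\mathfrak R(x_V)\asymp\min\big\{n^{-\nu/(2\nu+d)},\ (vn)^{-\nu/(2\nu+d-1)}\big\}.$$

For $\nu=2$ and $v\asymp1$, this is the passive rate of Chang et al. (2026).

In the next three examples, $\nu=1$ and $v\asymp1$.

**Sampling near the route.** Spread $n$ locations evenly within distance $\Delta$ of the curve. The average of $D_k$ along the curve has order $(k\Delta^{d-1}/n)^{1/d}+k/n$, so

$$\Phi\asymp(\Delta^{d-1}/n)^{1/(d+1)}+n^{-1/2}.$$

The passive and parametric rates are the two ends of this formula.

**A gap in the archive.** Delete from a regular design all locations within a small distance $g$ of a point on the route. This adds order $g^2$ to $\int D_k$, so $\Phi\asymp n^{-1/(d+1)}+g^2$. Gaps of width up to $n^{-1/(2d+2)}$ do not change the rate, although they are much wider than the optimal bandwidth. A reconstruction need not stop where local support fails.

**Survey tracks.** On a surface, place $n\ge g^{-2}$ locations evenly on parallel tracks with spacing $g$ that cross the route transversally. The average of $D_k$ has order $g+(k/n)^{1/2}$, so $\Phi\asymp g+n^{-1/3}$.

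**Restricted access.** Sequential sampling from a fixed pool of sites also has an explicit risk.

**Corollary 5.1.** Let $\mathcal V=\mathcal V_1$ and $N\ge1$. Let the instruments evaluate $V$ on any nonempty finite set $\mathcal S\subset\mathcal M$. Then

$$\mathfrak R_N(x_V)\asymp N^{-1/2}+\int_0^T\operatorname{dist}(x_V(t),\mathcal S)\,dt.$$

## 6 Discussion

Up to constants, the value of a design for recovering a trajectory is its value for estimating line integrals along that trajectory. This holds with correlated Gaussian errors, time-varying fields and restricted access. Designs can therefore be compared by linear methods before any curve estimator is chosen.

Several limitations remain. The tubes require a known class and a known covariance or noise bound. The constants grow exponentially in $LT$ and are far from sharp. Theorem 3.3 removes this loss from the radius, but it and Algorithm 1 are existence results. The procedures of Section 4 are explicit but conservative. For non-Gaussian errors we require independence, and we cover Hölder orders $\nu=1$ and $\nu>d/2$. This includes every $\nu\ge1$ on a surface, but leaves $1<\nu\le d/2$ open in higher dimensions.

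## Appendix A: Proofs for Section 3

### A.1 Simulation, stability and medians

**Lemma A.1.**

(a) Let $U\in\operatorname{span}\mathcal V$ and $\lambda>0$ be known, with $U+\lambda V\in\mathcal V$. A procedure with budget $N$ can be run on $U+\lambda V$ by spending at most $\lambda^2N$ on $V$.

(b) For $V,W\in\mathcal V$,
$$\|x_W-x_V-I_{x_V}(W-V)\|\le q\|x_W-x_V\|.$$

(c) For all $\gamma,\gamma'$ and $\lambda\ge1$,
$$|r_N(\gamma)-r_N(\gamma')|\le q\|\gamma-\gamma'\|,\qquad r_N(\gamma)\le r_{N/\lambda^2}(\gamma)\le\lambda r_N(\gamma).$$

(d) We have $\mathfrak R_N\ge\omega_N/4$ and $\inf_{V\in\mathcal V}\omega_N(x_V)>0$. In particular, $\eta>0$.

*Proof.* (a) When the procedure asks to spend $u$ on $a$, spend $\lambda^2u$ and obtain $Y$. Give it $A_aU+\lambda Y=A_a(U+\lambda V)+u^{-1/2}\xi$.

(b) The path inside the norm equals $I_{x_W}W-I_{x_V}W$. Apply (3.1).

(c) By (3.1), a procedure for $\gamma'$ serves for $\gamma$ with additional error at most $q\|\gamma-\gamma'\|$. Monotonicity in the budget is clear. With budget $N/\lambda^2$, run a procedure with budget $N$ on $W/\lambda\in\mathcal V$ and multiply its output by $\lambda$.

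(d) Let $U_a$ be the total amount spent on $a$. The chain rule gives

$$\mathrm{KL}(\mathbb P_V\,\|\,\mathbb P_W)\le\tfrac12\sum_a\mathbb E_V[U_a]\,|A_a(W-V)|^2.\tag{A.1}$$

Choose $p$ with $Np_a\ge\mathbb E_0U_a$ for all $a$. If $f\in\mathcal V$ and $Q_p(f)\le1$, Pinsker's inequality bounds the total variation between $\mathbb P_0$ and $\mathbb P_f$ by $1/2$. One of the two risks is then at least $\|I_\gamma f\|_\infty/4$. This proves the first claim.

For the second, take $f\in\mathcal V$ with $f(0,x_0)\ne0$, and shrink it so that $N\max_a|A_af|^2\le1$. Since $f$ is continuous and $|x_V(t)-x_0|\le Lt$, the norm $\|I_{x_V}f\|_\infty$ is bounded below uniformly in $V$. ∎

**Lemma A.2.** Let $\widehat g$ be the median of an odd number $k$ of independent copies of a random path $g_1$. For any fixed path $g$,

$$\mathbb E\|\widehat g-g\|\le6\,\mathbb E\|g_1-g\|.$$

If $\mathbb P(\|g_1-g\|>s)\le1/4$, then $\mathbb P(\|\widehat g-g\|>3s)\le e^{-k/8}$.

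*Proof.* Put $\mu=\operatorname{med}_i\|g_i-g\|$. A majority of the paths lie within $\mu$ of $g$, and hence within $2\mu$ of one another. So $\widehat g$ lies within $2\mu$ of some majority. Two majorities intersect, which gives $\|\widehat g-g\|\le3\mu$. The median $\mu$ is at most twice the average distance, proving the first claim. Hoeffding's inequality gives the second. ∎

### A.2 Proof of Theorem 3.1

We may take the procedures in Algorithm 1 to have outputs in a countable dense set, absorbing the rounding into $\eta$. All subsequent choices are then measurable. The total spending is at most

$$M\sum_{j\ge1}\{8(\ell+j)+1\}4^{-j}=M(8\ell/3+35/9)\le N.$$

Write $x=x_V$, $r=r_M(x)\ge\eta$ and $e_j=\|\gamma_j-x\|$. Condition on the data used before step $j$. By Lemma A.1(c), each run estimates $I_{\gamma_j}V$ with mean error at most

$$r_{4^{-j}M}(x)+qe_j+\eta\le2^{j+1}r+qe_j .$$

By Markov's inequality and Lemma A.2, the error of the median exceeds twelve times this bound with probability at most $\alpha e^{-j}$. Its mean error is at most six times the bound. Also $\|x_0+I_{\gamma_j}V-x\|\le qe_j$. Therefore

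$$e_{j-1}\le24\cdot2^jr+13qe_j\le24\cdot2^jr+e_j/4$$

holds for all $j$ on an event $\mathcal E$ of probability at least $1-\alpha$. It also holds in expectation. Since $e_J\le LT$, iteration gives $e_0\le96r+4^{-J}LT\le100r$ on $\mathcal E$, and likewise $\mathbb Ee_0\le100r$.

Put $\widehat r=r_M(\gamma_0)$. Lemma A.1(c) gives $|\widehat r-r|\le e_0/200$. Hence $\mathbb E\widehat r\le3r/2$, and on $\mathcal E$,

$$r/2\le\widehat r\le3r/2,\qquad e_0\le100r\le200\widehat r.\tag{A.2}$$

The theorem follows from (2.1) and $r\le\sqrt{7\ell}\,r_N(x)$. ∎

### A.3 Proof of Theorem 3.2

The oracle risk is a worst case over all of $\mathcal V$. The next lemma shows that its full difficulty is already present among fields with small line integrals.

**Lemma A.3 (Localization).** Fix $\gamma$ and $s>0$, and write $I=I_\gamma$. Suppose that a procedure with budget $N$ satisfies

$$\mathbb P_f(\|\widehat I-If\|>s/15)\le1/4\quad\text{whenever }f\in\mathcal V\text{ and }\|If\|\le s.$$

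Then $r_N(\gamma)\le9s$.

*Proof.* We build a procedure for an arbitrary $W\in\mathcal V$ by repeatedly halving the uncertainty. Fix a sequence in $\mathcal V$ whose images are dense in $I\mathcal V$. Choose $J\ge4$ with $2^Js\ge LT$, and put $W_J=0$.

For $j=J,\dots,4$, the field $f_j=2^{-j}(W-W_j)$ belongs to $\mathcal V$ by symmetry and convexity. Run the given procedure $16j+1$ times on $f_j$, and let $\widehat I_j$ be the median. By Lemma A.1(a), the total cost is at most $N\sum_{j\ge4}(16j+1)4^{-j}<N$.

Let $W_{j-1}$ be the first member of the fixed sequence satisfying

$$\|IW_{j-1}-IW_j-2^j\widehat I_j\|\le2^js/4,\qquad \|IW_{j-1}-IW_j\|\le2^{j+1}s.$$

If there is none, put $W_{j-1}=W_j$. The output is $IW_3$.

Call step $j$ successful if $\|\widehat I_j-If_j\|\le s/5$. Suppose that $\|I(W-W_j)\|\le2^js$, which is true for $j=J$. By Lemma A.2, step $j$ then fails with conditional probability at most $e^{-2j}$. On success, any member whose image lies within $2^js/20$ of $IW$ satisfies both requirements. The selected member therefore exists and obeys

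$$\|I(W-W_{j-1})\|\le2^js(1/4+1/5)<2^{j-1}s.$$

If every step succeeds, the final error is at most $8s$. If the first failure occurs at step $j$, the limit on the increments bounds the final error by $2^js+\sum_{i\le j}2^{i+1}s\le5\cdot2^js$. The risk is thus at most

$$8s+5s\sum_{j\ge4}(2e^{-2})^j<9s.\qquad∎$$

Now fix $V\in(1-\delta)\mathcal V$. Put $I=I_{x_V}$, $r=r_N(x_V)>0$ and $s=r/10$. Suppose that some procedure has

$$\mathbb P_W\{d_\infty(\widehat x,x_W)>\delta s/30\}\le1/4\quad\text{for all }W\in\mathcal N_1(V).$$

Let $f\in\mathcal V$ with $\|If\|\le s$, and put $W=V+\delta f\in\mathcal V$. Lemma A.1(b) gives

$$\|x_W-x_V\|\le\frac{\delta s}{1-q}\le r,\qquad 
\|x_W-x_V-\delta If\|\le\frac{q\delta s}{1-q}\le\frac{\delta s}{30}.$$

In particular, $W\in\mathcal N_1(V)$. Using measurements of $f$, run the procedure on $W$ at cost at most $\delta^2N$, and return $(\widehat x-x_V)/\delta$. This estimates $If$ to within $s/15$ with probability at least $3/4$. Lemma A.3 then gives $r\le9r/10$, a contradiction.

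This proves the first assertion and the lower bound in (3.2). At the same $W$, a tube of level $7/8$ has radius above $\delta r/300$ with probability at least $1/8$. For the upper bound in (3.2), apply Theorem 3.1 with $\alpha=1/2$, noting that $r_N(x_W)\le(1+q)r$ on $\mathcal N_1(V)$. ∎

### A.4 Proof of Theorem 3.3

Let $0<\theta<1$. Run Algorithm 1 with budget $\theta^2N$ and level $1-\epsilon$, and use the notation of Appendix A.2. Then $\ell=\lceil\log(1/\epsilon)\rceil$ and $r\le\theta^{-1}\sqrt{7\ell}\,r_N(x_V)$.

Put $\mathcal U_K=\{W\in\mathcal V:\|x_W-\gamma_0\|\le K\widehat r\}$. If $\widehat r=0$ or $\mathcal U_{200}$ is empty, report all of $\mathcal M$. Otherwise choose $W_0\in\mathcal U_{200}$ and put

$$\lambda=\sqrt{1-\theta^2},\qquad V'=\lambda V+(1-\lambda)W_0\in\mathcal V.$$

By Lemma A.1(a), the remaining budget suffices to run on $V'$ a procedure with the *full* budget $N$. Use one that, uniformly on $\mathcal U_{700}$, has error at most $R^*(\mathcal U_{700},\alpha-\epsilon)+\theta^2\widehat r$ with probability at least $1-\alpha+\epsilon$. Report its output with radius

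$$\widehat R=R^*(\mathcal U_{700},\alpha-\epsilon)+(1+500C_{\mathcal M}e^{\kappa T})\,\theta^2\widehat r.$$

On $\mathcal E$, (A.2) gives $V\in\mathcal U_{200}$. Two applications of Lemma A.1(b) then give

$$\|x_{V'}-x_V\|\le\frac{1-\lambda}{1-q}\|I_{x_V}(W_0-V)\|
\le\theta^2\,\frac{1+q}{1-q}\|x_{W_0}-x_V\|\le500\,\theta^2\widehat r.$$

Thus $V'\in\mathcal U_{700}$ on $\mathcal E$, and the tube has level $1-\alpha$.

On $\mathcal E$, (A.2) also gives $\mathcal U_{700}\subset\mathcal N_H(V)$ with $H=1150\,\theta^{-1}\sqrt{7\ell}$, and

$$\theta^2\widehat r\le\tfrac32\,\theta\sqrt{7\ell}\;\mathfrak R_N(x_V).$$

It remains to take $\theta$ small in terms of $\epsilon$, $\mathcal M$, $L$ and $T$. ∎

### A.5 Proof of Corollary 3.4

Compute the tube of Algorithm 1 for each class at level $1-\alpha/K$, using the same archive. Take the largest $i'$ for which the first $i'$ tubes contain a common continuous curve, and return such a curve.

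Let $V\in\mathcal V^i$. With probability at least $1-\alpha$, the first conclusion of Theorem 3.1 holds for all of the first $i$ classes. Then $i'\ge i$, so the estimate and $x_V$ both lie in tube $i$. ∎

## Appendix B: Proofs for Sections 4 and 5

Throughout this appendix, $x=x_V$.

### B.1 Proof of Theorem 4.1

We use the standard duality of optimal recovery.

**Lemma B.1.** Let $F$ be a linear functional, let $A$ be a linear map into a Euclidean space, and let $z>0$. Suppose that $\bar\omega=\sup\{F(f):f\in\mathcal V,\ |Af|\le z\}$ is finite. Then some $w$ satisfies

$$\sup_{f\in\mathcal V}|F(f)-\langle w,Af\rangle|+z|w|\le\bar\omega.$$

*Proof.* Let $\|\cdot\|_{\mathcal V}$ be the gauge of $\mathcal V$. Give pairs $(f,y)$ the norm $\max(\|f\|_{\mathcal V},|y|/z)$. The functional $(f,Af)\mapsto F(f)$ has norm at most $\bar\omega$. By Hahn–Banach it extends to $F_1(f)+\langle w,y\rangle$ with the same bound. The norm of this extension is $\sup_{\mathcal V}|F_1|+z|w|$, and $F_1=F-\langle w,A\,\cdot\rangle$. ∎

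The lower bound on $\mathfrak R_N$ is Lemma A.1(d). For the upper bound, choose $p$ whose modulus is at most $2\omega$ and spend $Np_a$ on instrument $a$. Apply Lemma B.1 with $z=1$ to each coordinate of $I_xW$ at $G=\lceil LT/\omega\rceil$ equally spaced times. Each estimate has bias and standard deviation at most $2\omega$. Linear interpolation adds at most $LT/G\le\omega$. The bound on the maximum of $mG$ Gaussian variables gives the claim.

For the remaining assertions, choose $p$ with $Np_a\ge\mathbb E_VU_a$. Take $f\in\mathcal V$ with $Q_p(f)\le1$ and $\|I_xf\|_\infty\ge\omega/2$. Shrink $f$ so that $\|I_xf\|=e^{-\kappa T}\omega/8\le r_N(x)/2$.

By Lemma A.1(b), the field $W=V+\delta f$ belongs to $\mathcal N_1(V)$, and $d_\infty(x_W,x)\ge c\delta\omega$. By (A.1), the two laws have total variation at most $1/2$. The two-point bound at a time of maximal separation gives the pointwise assertion.

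For the tube we argue as in Low (1997). Under $\mathbb P_V$ it covers $x$ with probability at least $7/8$, and $x_W$ with probability at least $3/8$. It therefore covers both with probability at least $1/4$, and then $2\widehat R\ge d_\infty(x_W,x)$. ∎

### B.2 Proof of Theorem 4.2

Put

$$\omega_j(\gamma,t)=\sup\{|I_\gamma f(t)|:f\in\mathcal V,\ |A^{(j)}f|\le z\}.$$

This function is $L$-Lipschitz in $t$. It changes by at most $\Lambda\int_0^t|\gamma-\gamma'|$ when $\gamma$ is replaced by $\gamma'$.

*The recursion.* Condition on the labels and on the folds already used. By Lemma B.1, the weights for a grid time $t$ make (4.1) at most $\omega_j(\gamma_j,t)$. Moreover,

$$\mathbb E|\langle w,\xi^{(j)}\rangle|\le|w|,\qquad 
\mathbb P(|\langle w,\xi^{(j)}\rangle|>z|w|)\le2e^{-z^2/2}.$$

Write $e_j(t)=|\gamma_j(t)-x(t)|$. Summing over coordinates and interpolating gives

$$e_{j-1}(t)\le m\,\omega_j(x,t)+(m+1)\Lambda\int_0^te_j(s)\,ds+(m+1)LT/G.\tag{B.1}$$

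This holds in expectation for each $t$. It also holds for all $j$ and $t$ simultaneously, outside an event of probability at most $2mGJe^{-z^2/2}$.

Since $(m+1)q\le1/100$, iteration in the weighted norm yields

$$\|\mathbb Ee_0\|\le m\sum_{j=1}^J100^{1-j}\sup_t\mathbb E\omega_j(x,t)+\frac{C_1}G,\qquad 
\|e_0\|\le\Theta(x).\tag{B.2}$$

The second bound holds outside that event, with

$$\Theta(\gamma)=m\sum_{j=1}^J100^{1-j}\|\omega_j(\gamma,\cdot)\|+C_1/G.$$

The known function $\Theta$ is $\frac12$-Lipschitz. Hence $\|e_0\|\le\Theta(x)$ implies $\|e_0\|\le2\Theta(\gamma_0)\le3\Theta(x)$.

After projection and geodesic interpolation, the error at time $t$ is at most $C/G$ plus $C$ times the values of $e_0$ at the two adjacent grid times. For a suitable constant $C_2$, we may therefore take

$$\widehat R=C_2\Theta(\gamma_0).\tag{B.3}$$

*The fold moduli.* In (G), scaling $f$ gives $\omega_j(x,t)\le2^{j/2}z\,\omega(x)$.

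In (S), fix a coordinate $F$ of $I_xf(t)$ at a grid time. Let $w=(w_i)$ be the weights of Lemma B.1 for the full map $A$, with the constraint $|Af|\le1$. They do not depend on the labels, and $|w|\le\omega(x)$.

Let $\phi_i\in\mathcal H$ represent $f\mapsto\langle w_i,f(t_i,X_i)\rangle$, so that $\|\phi_i\|_{\mathcal H}\le|w_i|$. Let $1_i$ indicate that observation $i$ has label $j$, and put $Z=\sum_i(1-2^j1_i)\phi_i$. For $f\in\mathcal V$ with $|A^{(j)}f|\le z$, writing $1=2^j1_i+(1-2^j1_i)$ gives

$$|F(f)|\le\omega(x)+|\langle w,Af\rangle|\le\omega(x)+2^jz|w|+(L'/\sigma)\|Z\|_{\mathcal H}.$$

The summands of $Z$ are independent and centered, so $\mathbb E\|Z\|_{\mathcal H}\le2^{j/2}|w|$. Changing label $i$ changes the norm by at most $2^j|w_i|$. By McDiarmid's inequality, the norm exceeds its mean by more than $2^{j-1}z|w|$ with probability at most $e^{-z^2/2}$.

It follows that $\omega_j(x,t)\le C2^jz\,\omega(x)+LT/G$ in expectation. The same bound holds for all $j$ and $t$ outside an event of probability at most $mGJe^{-z^2/2}$. Substitution in (B.2) proves both parts. ∎

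### B.3 Proof of Theorem 4.3

We read $h/(v+h)$ as one when $v=h=0$.

**Lemma B.2.** The time that $x$ spends in a closed ball of radius $h$ is at most $Ch/(v+h)$. If the center lies on the curve, this time is at least $ch/(v+h)$.

*Proof.* The field is autonomous, so $|\ddot x|\le\Lambda|\dot x|$ almost everywhere. The speed therefore lies between $ve^{-\Lambda T}$ and $ve^{\Lambda T}$. The upper bound on the speed gives the second claim.

For $0\le t-s\le1/(4\Lambda)$, we have $|\dot x(t)-\dot x(s)|\le|\dot x(s)|/2$. Hence

$$|x(t)-x(s)|\ge\tfrac12ve^{-\Lambda T}(t-s).\tag{B.4}$$

Divide $[0,T]$ into intervals of length at most $1/(4\Lambda)$. The total time in the ball is then at most $\min(T,Ch/v)$. ∎

**Lemma B.3.** Let $\varepsilon_i$ be independent centered vectors in $\mathbb R^m$, and let $w_i$ be deterministic bounded measurable functions. Put $\bar w_i=\int_0^T|w_i|$. Then

$$\mathbb E\Big\|\sum_i\varepsilon_i\int_0^\cdot w_i\Big\|_\infty\le C\Big(\sum_i\bar w_i^2\,\mathbb E|\varepsilon_i|^2\Big)^{1/2}.$$

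Suppose further that $w_i(t)=0$ unless $|X_i-x(t)|\le h(t)$, and that $\sum_iw_i(t)^2\le\phi(h(t))$ for a nondecreasing $\phi$. Then

$$\sum_i\bar w_i^2\le C\int_0^T\phi(h(t))\frac{h(t)}{v+h(t)}\,dt.$$

*Proof.* Symmetrize with Rademacher signs and condition on the errors. Put $\Gamma(t)=\sum_i|\varepsilon_i|^2\bar w_i\int_0^t|w_i|$. In each coordinate, the increment from $s$ to $t$ is sub-Gaussian with variance parameter at most $|\Gamma(t)-\Gamma(s)|$. Since $\Gamma$ is monotone, the covering number at scale $u$ is at most $1+\Gamma(T)/u^2$. Dudley's entropy bound gives $C\sqrt{\Gamma(T)}$, and Jensen's inequality proves the first claim.

For the second, write $\sum_i\bar w_i^2=\iint\sum_i|w_i(s)w_i(t)|\,ds\,dt$. By symmetry, this is at most twice the integral over $h(s)\le h(t)$. There the integrand is at most $\phi(h(t))$ and vanishes unless $|x(s)-x(t)|\le2h(t)$. Integrate in $s$ using Lemma B.2. ∎

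*Upper bound.* Fix $k$ and put $h(t)=h_k(x(t))$ for the effective count. Where (4.2) holds, use the weights attaining $n_{\rm eff}(x(t),h(t))$. They are unique by strict convexity and measurable in $t$. Elsewhere use zero weights.

Estimate $I_xW(t)$ by $\int_0^t\sum_iw_i(s)Y_i\,ds$. Taylor's formula bounds the bias by $C\int h^\nu$. This bound includes the times with zero weights, where $h=h_*$. Lemma B.3 with $\phi(h)=(v+h)h^{\nu-1}/k$ bounds the random error by

$$C\Big(k^{-1}\int h^\nu\Big)^{1/2}\le C\Big(\frac1k+\int h^\nu\Big).$$

Thus $\mathfrak R(x)\le C\Psi_{\rm eff}$.

*Lower bound.* Now use the full count. The function $h_k$ is $1$-Lipschitz, because a qualifying ball about $y$ lies in the ball about $y'$ whose radius is larger by $|y-y'|$.

Apply the Vitali covering lemma to the closed balls $B(y,h_k(y)/2)$ with $y$ on the curve and $h_k(y)>0$. This gives disjoint balls $B(y_l,h_l/2)$, with $h_l=h_k(y_l)$, whose fivefold enlargements cover all such $y$. On the $l$th enlargement, $h_k\le7h_l/2$. Lemma B.2 therefore gives

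$$\int_0^Th_k(x(t))^\nu dt\le C\sum_ls_l,\qquad s_l=\frac{h_l^{\nu+1}}{v+h_l}.$$

Take finitely many of these balls, and let $S$ be the sum of their $s_l$. Let $\beta$ be a smooth function with values in $[0,1]$, equal to one on $B(0,1/4)$ and supported in $B(0,1/2)$. Put

$$\varphi(y)=\sum_lh_l^\nu\,\beta\big((y-y_l)/h_l\big).$$

The supports are disjoint, so the Hölder norm of $\varphi$ is at most $C$.

Let $P_y$ be the orthogonal projection on $T_y\mathcal M$. Its trace is $d$, so some coordinate vector $e$ satisfies

$$\int_0^T\varphi(x(t))\,|P_{x(t)}e|^2dt\ge\frac dm\int_0^T\varphi(x(t))\,dt.\tag{B.5}$$

For a small constant $c_0$, the field $f(y)=c_0\varphi(y)P_ye$ belongs to $\mathcal V_\nu$. By (B.5) and Lemma B.2, $\langle I_xf(T),e\rangle\ge cS$. The radius $h_l/2$ violates (4.2), so

$$|Af|^2\le C\sum_lh_l^{2\nu}\,n_{\rm all}(y_l,h_l/2)\le CkS.$$

Shrinking $f$ if necessary gives $\omega(x)\ge c\min(S,\sqrt{S/k})\ge c\min(S,1/k)$. Exhausting the family of balls, we obtain

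$$\omega(x)\ge c_1\min\Big\{\int_0^Th_k(x(t))^\nu dt,\ \frac1k\Big\}\quad\text{for every }k>0.$$

Choose $1/k=2\omega(x)/c_1$. The integral must then be at most $\omega(x)/c_1$, so $\Psi_{\rm all}\le3\omega(x)/c_1$. ∎

### B.4 Proof of Theorem 4.4

*One step.* Let $\kappa\ge1$. Constants in this step do not depend on $\kappa$. The function $g_k(s)=b/(\sqrt{bk}+ks)$ is $1$-Lipschitz on $[0,\infty)$, and $D_{j,k}$ is $1$-Lipschitz on $\mathbb R^m$. Hence $\psi_j=\min_k\psi_{j,k}$ is $(2/\kappa)$-Lipschitz.

Condition on the labels and the folds already used. Put $e_j=\|\gamma_j-x\|$ and $B=\psi_j(\gamma_j)+e_j/\kappa$. If the selected $k$ is zero, then $e_{j-1}\le LT\le CB$.

Otherwise, the observations used at time $t$ lie within

$$h(t)=D_{j,k}(\gamma_j(t))+|\gamma_j(t)-x(t)|$$

of $x(t)$. We have $\|\int_0^\cdot h\|\le B$, so the bias has norm at most $\Lambda B$, and $\int_0^Th\le bB$.

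Put $s=\|x-x_0\|/\kappa\le Cv$. Lemma B.3 with $\phi=1/k$ bounds the mean random error by

$$C\min\Big\{\sqrt{\frac bk},\sqrt{\frac{bB}{ks}}\Big\}
\le C\Big(B+\min\Big\{\sqrt{\frac bk},\frac b{ks}\Big\}\Big)\le C\{B+2g_k(s)\}.$$

The Lipschitz property gives $g_k(s)\le B$. Thus, for a constant $C_0\ge1$,

$$\mathbb E[e_{j-1}\mid\text{labels and past}]\le C_0\{\psi_j(x)+e_j/\kappa\}.$$

*The tube.* Take $\kappa=8C_0/\alpha$ and define

$$\Theta(\gamma)=C_0\sum_{j=1}^J8^{1-j}\psi_j(\gamma)+8^{-J}LT,\qquad 
\widehat R=\frac{2bC_{\mathcal M}}\alpha\,\Theta(\gamma_0).\tag{B.6}$$

Iteration gives $\mathbb E[e_0\mid\text{labels}]\le\Theta(x)$, and $\Theta$ is $(\alpha/2)$-Lipschitz. By Markov's inequality, with probability at least $1-\alpha$,

$$e_0\le\Theta(x)/\alpha\le\Theta(\gamma_0)/\alpha+e_0/2.$$

Together with (2.1), this proves coverage. Also $\mathbb E\Theta(\gamma_0)\le2\mathbb E\Theta(x)$.

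*The cost of splitting.* Since $8^{-J}\le1/n\le C\Phi(V)$, it suffices to prove $\mathbb E\psi_j(x)\le C_\alpha2^j\Phi(V)$.

Let $k$ attain (4.3), so that $1/k\le C\Phi(V)$. Put $k'=\lfloor2^{-j-1}k\rfloor$. If $k'=0$, use $\psi_j\le1\le2^{j+1}/k$.

Otherwise $k'\ge2^{-j-2}k$. By Chebyshev's inequality, the probability that fewer than $k'$ of the $k$ neighbors of $x(t)$ have label $j$ is at most $2^{j+2}/k$. This also bounds the probability that the whole fold has fewer than $k'$ members, in which case we use $\psi_j\le1$. Since $\mathcal M$ is bounded,

$$\mathbb E\psi_j(x)\le\int_0^TD_k(x(t))\,dt+C2^j/k+g_{k'}(s).$$

By (B.4), $s\ge c_\alpha v$. Hence $g_{k'}(s)\le C_\alpha2^j/(\sqrt k+kv)$, as required.

*The converse.* By Theorem 4.3 it suffices to prove $\Phi(V)\le C\Psi_{\rm all}$. Fix $k_0>0$, and put $h(t)=h_{k_0}(x(t))$ and $\psi=1/k_0+\int h$. If $h\equiv h_*$, then $\psi\ge c$ and $\Phi(V)\le C\psi$.

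Otherwise, note that $h_{k_0}$ is $1$-Lipschitz and the curve has diameter at most $Cv$. Hence $v+h(t)\le C_3(v+\psi)$ for all $t$. Put

$$k=\big\lceil\{C_3\psi(v+\psi)\}^{-1}\big\rceil.$$

Where $h(t)<h_*$, (4.2) gives $n_{\rm all}(x(t),h(t))\ge k$. Thus $k\le n$, and $D_k(x(t))\le h(t)$ at these times. At the remaining times, $D_k(x(t))\le Ch_*$. Considering $v\le\psi$ and $v>\psi$ separately gives $\sqrt k+kv\ge c/\psi$. Therefore $\Phi(V)\le C\psi$.

The remaining assertions follow from Theorem 4.1, and from the upper bound just proved together with Theorem 3.2 and the inequality $\Phi(W)\le C\mathfrak R(x_W)$. To identify the order at $V$ itself, average the $k$ nearest responses along the known curve $x$. Lemma B.3 with $\phi=1/k$ bounds the oracle risk by

$$C\int D_k+C\min\Big\{k^{-1/2},\Big(\frac1{kv}\int D_k\Big)^{1/2}\Big\}.$$

Minimizing in $k$ gives $\mathfrak R(x)\le C\Phi(V)$. Hence $\mathfrak R(x)\asymp\omega(x)\asymp\Phi(V)$, and (3.2) applies. ∎

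### B.5 Proof of Corollary 5.1

For the lower bound, put $\varphi=N^{-1/2}+\operatorname{dist}(\cdot,\mathcal S)$ and choose $e$ as in (B.5). For a small constant $c_0$, the field $f(y)=c_0\varphi(y)P_ye$ belongs to $\mathcal V_1$ and has $Q_p(f)\le1$ for every $p$. Apply Lemma A.1(d).

For the upper bound, let $a(t)$ be the site nearest to $x(t)$, with ties broken in a fixed order. Let $T_a$ be the time during which $a(t)=a$. Spend $NT_a/T$ on each site with $T_a>0$, and call the response $Y_a$. Estimate $I_xW(t)$ by $\int_0^tY_{a(s)}ds$. The bias is at most $L\int_0^T\operatorname{dist}(x(t),\mathcal S)\,dt$. By the first part of Lemma B.3, the mean random error is at most

$$C\Big(\sum_aT_a^2\,\frac{T}{NT_a}\Big)^{1/2}=CTN^{-1/2}.\qquad∎$$
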